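\documentclass{amsart}
\title{The winning positions of Peer Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage, amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\strong}[1]{\textbf{#1}}

\newtheorem*{maintheorem}  {Main Theorem}
\newtheorem*{mainlemma}    {Main Lemma}
\newtheorem*{crossinglemma}{Crossing Lemma}
\newtheorem*{barrierlemma} {Barrier Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}  {Definition}
\newtheorem*{problem*}     {Problem}

\begin{document}

\begin{abstract}
  Winkler asked how likely it is that a random deal of the card game
  Peer Pressure gives somebody a strategy that is certain to win.
  Alexeev and Tsimerman showed that for cards dealt in a ratio $r:1$
  with $r\ge1$, this probability tends to zero when $r$ is below the
  golden ratio $\phi$ and to one when $r$ is above it.  They asked for a
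  classification of the winning positions.

  We give this classification: a single inequality decides every
  position.  For $n$ independently dealt cards, we deduce that the
  limiting probability in the remaining case $r=\phi$ is
  $(5+\sqrt5)/10$, we find the limit throughout a critical window of
  width $n^{-1/2}$, and for every fixed $r\ne\phi$ we find an asymptotic
  formula for the exponentially small distance to zero or one.  We also
  treat hands of prescribed sizes below the threshold and in the window.
  For an unbiased deal the probability is asymptotic to a constant times
  $\rho^n$, where $\rho\approx0.9776$ if the cards are dealt
  independently and $\rho\approx0.8860$ if the hands have equal size.
\end{abstract}
\maketitle

\section*{Introduction}

In ``Peer Pressure'', Alice and Bob share $n\ge1$ cards labeled by
distinct integers, and both can see both hands.  A round, or battle,
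consists of each of them choosing a card at the same moment.  The higher
of the two cards leaves the game, and its owner takes the lower one.
Whoever is left with an empty hand has lost.  A \emph{winning strategy}
is one that wins with certainty, even against an opponent who has been
told what it is.

Let Alice hold $a$ cards and Bob $b$, and let $\phi=(1+\sqrt5)/2$, so
that $\phi^2=\phi+1$.  Alexeev and Tsimerman~\cite{AT} gave two
sufficient conditions for Alice to have a winning strategy: that
$a>\phi b$, or that $\phi a>b$ and all her cards outrank all of Bob's.
From these they answered a question in Winkler's book~\cite{Winkler}.
For a random deal in a fixed ratio $r:1$ with $r\ge1$, the probability
that somebody has a winning strategy tends to $0$ if $r<\phi$ and to $1$
if $r>\phi$.  Their theorem gives no rate and does not cover $r=\phi$,
and they posed the classification of winning positions as an open
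problem.  We know of no later work on these questions.  Related games
with different rules have been studied, among them War
itself~\cite{KP} and single-suit whist, which W\"astlund
solved~\cite{Wastlund}.

Our first result solves the classification problem.

\begin{definition*}
  For $0\le k\le n$, let $a_k$ and $b_k$ count Alice's and Bob's cards
  among the $k$ highest cards in play.  Put
  \[
    S_k=a_k-\phi b_k,\qquad M=\max_{0\le k\le n}S_k,\qquad L=b-a/\phi.
  \]
  We call $M$ Alice's \emph{lead} and $L$ her \emph{deficit}.  Note that
  $S_0=0$ and $S_n=-\phi L$.
\end{definition*}

\begin{mainlemma}
  Alice has a winning strategy if and only if her lead exceeds her
  deficit.
\end{mainlemma}

The two conditions of~\cite{AT} come from the terms $k=0$ and $k=a$ of
the maximum.  For an example in the other direction, take their position
$1,2,4$ against $3,5$.  The first hand has lead $0$ and deficit about
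$0.15$, and the second has lead $1$ and deficit about $1.76$, so neither
can force a win.

The lemma turns Winkler's question into one about a random walk, which
we can answer much more precisely.

\begin{definition*}
  Let $w_n(r)$ be the probability that Alice has a winning strategy when
  each of $n$ cards goes to her independently with probability
  $r/(1+r)$.  Let $w(a,b)$ be the same probability when she receives a
  uniformly random set of $a$ out of $n=a+b$ cards.
\end{definition*}

\begin{maintheorem}
  As $n\to\infty$, the following hold.
  \begin{enumerate}
  \item[(i)]
    If $0<r<\phi$ is fixed, then $w_n(r)\sim A\rho^n$, where $A>0$ and
    $0<\rho<1$ depend only on $r$.
  \item[(ii)]
    We have $w_n(\phi)\to(5+\sqrt5)/10\approx0.7236$.  More generally,
    if $\sqrt n\,(r_n-\phi)\to\phi^{5/2}\gamma$ for a real number
    $\gamma$, and $\Phi$ is the standard normal distribution function,
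    then
    \[
      w_n(r_n)\to\Phi(\gamma)
      +\frac{e^{-2\gamma^2/5}}{\sqrt5}\,\Phi\bigl(-\gamma/\sqrt5\bigr).
    \]
  \item[(iii)]
    If $r>\phi$ is fixed, then
    $1-w_n(r)\sim G(\{n/\phi\})\,n^{-3/2}\sigma^n$, where braces denote
    the fractional part.  The number $0<\sigma<1$ and the function $G$
    depend only on $r$, and $G$ lies between two positive constants.
  \item[(iv)]
    If $1/\phi<r<\phi$ is fixed and $a=rb+o(\sqrt n)$, then $w(a,b)$ is
    exponentially small and $w(a,b)\sim A'\alpha^a\beta^b$, where
    $A',\alpha,\beta>0$ depend only on $r$.
  \item[(v)]
    If $(a-\phi b)/\sqrt{\phi n}$ tends to a real number $x$, then
    $w(a,b)\to\exp(-2\min(x,0)^2)$.
  \end{enumerate}
\end{maintheorem}

Formulas for all the constants and for $G$ appear with the proof.  The
players cannot both have winning strategies, so the probability in
Winkler's question is $w_n(r)+w_n(1/r)$ or $w(a,b)+w(b,a)$, according to
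the method of dealing.  For unbiased deals the two methods give
different exponential rates: $\rho\approx0.9776$ in (i), and
$\sqrt{\alpha\beta}\approx0.8860$ in (iv).

\section*{Proofs}

The Main Lemma is proved by weighing the cards with powers of $\phi$.
The weights, and Alice's play, grow out of the two strategies
in~\cite{AT}.  Bob's play is the familiar greedy rule of trick-taking
games: win as cheaply as possible, and otherwise throw away the lowest
card.

\begin{definition*}
  A \emph{cut} is a number $t\in\mathbb Z+\frac12$, or $\pm\infty$.
  Cards above the cut are \emph{high} and cards below it are \emph{low}.
  Let $W(t)$ be the total weight of the cards in play, where the weights
  are as follows.
  \[
    \begin{array}{c|cc}
                   & \text{low} & \text{high}\\ \hline
      \text{Alice} & 1          & \phi^2\\
      \text{Bob}   & -\phi      & -\phi^3
    \end{array}
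  \]
\end{definition*}

If exactly $k$ cards are high, then $W(t)=S_n+\phi S_k=\phi(S_k-L)$.
Thus $M>L$ says that some cut has positive weight.

\begin{mainlemma}[redux]
  Alice has a winning strategy if and only if $W(t)>0$ for some cut $t$.
\end{mainlemma}
\begin{proof}
  Raising the cut past one of Alice's cards decreases $W$ by $\phi$, and
  raising it past one of Bob's increases $W$ by $\phi^2$.  Also,
  $W(-\infty)=\phi^2W(+\infty)$.

  Each battle removes one card, and the hand of its winner keeps its
  size.  So the game ends with exactly one player holding cards, and
  this player is Alice if and only if some cut then has positive weight.
  It therefore suffices to study a single battle.  Assume both hands are
  nonempty, and write $W'$ for the weight after the battle.

  \strong{Alice can keep some cut positive.}  Let $t$ maximize $W$, and
  suppose $W(t)>0$.  Some card is high, since otherwise
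  $W(-\infty)=\phi^2W(t)>W(t)$.  The lowest high card $x$ belongs to
  Alice, since otherwise we could increase $W$ by raising the cut past
  it.  Alice plays $x$.  Let $y$ be the card Bob plays.

  If $y<x$, then $y$ is low.  Alice loses a high card and a low card
  passes from Bob to her, so
  \[
    W'(t)=W(t)-\phi^2+\phi+1=W(t).
  \]
  If $y>x$, move the cut to $x+\frac12$, which changes the status of no
  card but $x$.  Each player has lost a high card and Bob has gained a
  low one, so
  \[
    W'(x+\tfrac12)=W(t)-\phi^2+\phi^3-\phi=W(t).
  \]
  Either way a positive cut remains, and repeating this is a winning
  strategy.

  \strong{Bob can keep every cut nonpositive.}  Suppose $W(t)\le0$ for
  all $t$, and Bob knows that Alice is about to play $x$.  Raising the
  cut from $x-\frac12$ shows that
  \begin{equation}\label{slack}
    W(t)\le-\phi\quad\text{if $t>x$ and Bob has no card between $x$ and
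    $t$.}
  \end{equation}

  If Bob has a card above $x$, he plays the lowest such card $y$.  Then
  \[
    W'(t)-W(t)=
    \begin{cases}
      -\phi^2 & \text{if } t<x,\\
      -1+\phi^3-\phi=\phi & \text{if } x<t<y,\\
      -1 & \text{if } t>y.
    \end{cases}
  \]
  In the middle case \eqref{slack} applies, so $W'(t)\le0$ for all $t$.

  If Bob has no card above $x$, he plays his lowest card $y$.  For
  $y<t<x$ the weight changes by $-\phi^2+\phi+1=0$.  For $t>x$ it
  increases by $\phi$, and \eqref{slack} applies.  So $W'(t)\le0$ for
  all $t>y$, including $t=+\infty$.  For $t<y$, all cards below $t$ are
  Alice's, and hence
  \[
    W'(t)\le W'(-\infty)=\phi^2W'(+\infty)\le0.
  \]

  These replies defeat any deterministic strategy that Alice announces.
  Nor can she win with certainty by randomizing: if Bob plays uniformly
  at random, he happens to make the prescribed reply in every round with
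  probability at least $n^{-n}$.
\end{proof}

We turn to random deals.  When the cards are dealt independently, $S_k$
is a random walk with steps $1$ and $-\phi$, which we extend beyond
time $n$ when convenient.  Since $S_k=k-\phi^2b_k$, its value at a fixed
time is an affine function of a binomial variable.  Since $\phi$ is
irrational, the walk is \emph{nonarithmetic}: its steps lie in no
discrete subgroup of $\mathbb R$.

Write $s^\pm=\max(\pm s,0)$, and let $g_v$ be the centered normal
density of variance $v$.  The letters $c$ and $C$ denote positive
constants that may depend on fixed parameters and change from line to
line.  We use the following classical facts.

\begin{itemize}
\item
  \emph{Binomial estimates.}  Let $B$ be binomial with $m$ trials and
  fixed success probability $q=1-p\in(0,1)$.  The local limit theorem
  says that $\sqrt m\,\PP(B=j)-g_{pq}((j-mq)/\sqrt m)\to0$ as
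  $m\to\infty$, uniformly over integers $j$.  Moreover, for all $m\ge0$
  and all $j$,
  \begin{equation}\label{binomial}
    \PP(B=j)\le C(m+1)^{-1/2}e^{-c(j-mq)^2/(m+1)}.
  \end{equation}
\item
  \emph{Hoeffding's maximal inequality}~\cite{Hoeffding}.  A walk with
  bounded steps satisfies
  $\PP(\max_{k\le n}|S_k-\EE S_k|\ge h)\le2e^{-ch^2/n}$ for $h\ge0$.
\item
  \emph{The overshoot theorem} (see \cite[Ch.~VIII]{Siegmund85} and
  \cite[Chs.~2 and~4]{Woodroofe}).  Suppose a nonarithmetic walk has
  steps of mean $u>0$ and finite variance $s^2$, and let $\tau$ be the
  first time it exceeds $L$.  As $L\to\infty$, the pair
  $(S_\tau-L,(\tau-L/u)/\sqrt L)$ converges in law to a pair
  $(R_\infty,Z)$ of independent variables.  Here $Z$ is centered normal
  with variance $s^2/u^3$, and for $\lambda>0$,
  \begin{equation}\label{overshoot}
    \EE e^{-\lambda R_\infty}=\frac1{\lambda u}
    \exp\Bigl(-\sum_{k\ge1}\frac1k\,\EE e^{-\lambda S_k^+}\Bigr).
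  \end{equation}
\item
  \emph{Spitzer's identity}~\cite{Spitzer}.  For any random walk, with
  $M_n=\max_{0\le k\le n}S_k$, real $s,t$ and $|z|<1$,
  \[
    \sum_{n\ge0}z^n\,\EE e^{isM_n+it(M_n-S_n)}
    =\exp\Bigl(\sum_{k\ge1}\frac{z^k}k\,\EE e^{isS_k^++itS_k^-}\Bigr).
  \]
\item
  \emph{Brownian bridges}~\cite[\S\S11 and~24]{Billingsley}.  Take $n$
  numbers with sum $0$, whose sum of squares tends to $1$ and whose
  largest absolute value tends to $0$.  Their partial sums in uniformly
  random order, with time scaled to $[0,1]$, converge in law to the
  standard Brownian bridge.  By reflection, a Brownian bridge from $0$
  to $x$ in unit time exceeds a level $h\ge x^+$ with probability
  $e^{-2h(h-x)}$.
\end{itemize}

Two estimates for the walk are needed.  The first concerns deficits of
order $n$.  In a typical winning deal the walk then climbs at one speed
until it passes $L$, and afterward descends at another.  We use the
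classical change of measure for such problems; compare
Siegmund~\cite{Siegmund82}.

\begin{definition*}
  For $\lambda>0$, define probabilities $p_\pm$ and $q_\pm=1-p_\pm$ by
  \[
    \frac{p_-}{q_-}=\frac{1-e^{-\phi\lambda}}{e^\lambda-1},\qquad
    \frac{p_+}{q_+}=\frac{e^{\phi\lambda}-1}{1-e^{-\lambda}}.
  \]
  They satisfy $p_+=e^\lambda p_-$ and $q_+=e^{-\phi\lambda}q_-$.  Under
  $\PP_\pm$, each card goes to Alice independently with probability
  $p_\pm$.  Put
  \[
    u=p_+-\phi q_+,\qquad d=\phi q_--p_-,\qquad
    T=\frac1u+\frac{\phi^2}d,\qquad
    v=\frac{\phi^2p_-q_-}d+\frac{p_+q_+d^2}{u^3},
  \]
  and let $K>0$ be the quantity \eqref{overshoot} for the walk under
  $\PP_+$.
\end{definition*}

As $\lambda$ runs from $0$ to $\infty$, the ratio $p_-/q_-$ decreases
from $\phi$ to $0$ and $p_+/q_+$ increases from $\phi$ to $\infty$.  (To
see this, divide each numerator and denominator by $\lambda$.)  So the
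upward speed $u$ increases from $0$ to $1$, the downward speed $d$
increases from $0$ to $\phi$, and $T$ decreases from $\infty$ to
$\phi^2$.

\begin{crossinglemma}
  Fix $\lambda>0$.  For hand sizes $a,b$ with $L>0$, put
  \[
    Q(a,b)=\binom na w(a,b)\,p_-^a\,q_-^b\,e^{\lambda L},\qquad
    \Delta=n-TL.
  \]
  Then $Q(a,b)\le Cn^{-1/2}e^{-c\Delta^2/n}+Ce^{-cn}$.  If $n\to\infty$
  and $\Delta/\sqrt L\to z\in\mathbb R$, then
  \[
    \sqrt L\,Q(a,b)\to K\,g_v(dz/\phi^2).
  \]
\end{crossinglemma}
\begin{proof}
  \strong{Changing the measure.}  Let $\tau$ be the first time the walk
  exceeds $L$, and put
  \[
    R=S_\tau-L\in(0,1],\qquad \xi=\tau-L/u,\qquad m=n-\tau.
  \]
  By the Main Lemma,
  $Q(a,b)=e^{\lambda L}\,\PP_-(\tau\le n,\ S_n=-\phi L)$.  The
  $\PP_-$-probability of a path of $k$ steps is $e^{-\lambda S_k}$ times
  its $\PP_+$-probability.  Applying this to the path up to time $\tau$
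  gives
  \begin{equation}\label{tilt}
    Q(a,b)=\EE_+\bigl[e^{-\lambda R}f\,;\ \tau\le n\bigr],
  \end{equation}
  where $f$ is the probability that a binomial variable with parameters
  $m$ and $q_-$ equals $J=b-b_\tau$.  The last $m$ steps must sum to
  $m-\phi^2J=-\phi^2L-R$, and $1-\phi^2q_-=-d$.  From these identities
  and the definition of $T$,
  \begin{equation}\label{deviation}
    m=\frac{\phi^2L}d+\Delta-\xi,\qquad
    mq_--J=\frac{d(\Delta-\xi)-R}{\phi^2}.
  \end{equation}

  \strong{The upper bound.}  Since $S_\tau-u\tau=R-u\xi$, the maximal
  inequality yields
  \begin{equation}\label{tail}
    \PP_+(\tau\le n,\ |\xi|\ge h)\le Ce^{-ch^2/n}\qquad(h\ge0).
  \end{equation}
  On the event $\tau\le n$, \eqref{binomial} and \eqref{deviation} give
  $f\le C(m+1)^{-1/2}e^{-c(\Delta-\xi)^2/n}$.  Either
  $|\xi|\ge|\Delta|/2$ or $|\Delta-\xi|\ge|\Delta|/2$.  So by
  \eqref{tail}, the factor $e^{-c(\Delta-\xi)^2/n}$ integrates over this
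  event to at most $Ce^{-c\Delta^2/n}$, with a smaller $c$.

  Because $L=(n-\Delta)/T$, we can fix $\delta>0$ so small that
  $|\Delta|,|\xi|\le\delta n$ forces $m\ge\delta n$ in
  \eqref{deviation}.  If $|\Delta|>\delta n$, the previous paragraph
  already gives $Q(a,b)\le Ce^{-cn}$.  If $|\Delta|\le\delta n$, the
  event $|\xi|>\delta n$ contributes at most $Ce^{-cn}$ to \eqref{tilt},
  and its complement contributes at most $Cn^{-1/2}e^{-c\Delta^2/n}$.

  \strong{The limit.}  Now $L\sim n/T$, so $|\Delta|\le\delta n$ for
  large $n$.  The event $|\xi|>\delta n$ is negligible in \eqref{tilt}
  as before.  Its complement has probability tending to one, and there
  $\tau\le n$ and $\sqrt L\,f$ is bounded.

  Let $v_1=\phi^2p_-q_-/d$ and $v_2=p_+q_+d^2/u^3$.  The steps have
  variance $\phi^4p_+q_+$ under $\PP_+$, so by the overshoot theorem
  $(R,d\xi/(\phi^2\sqrt L))$ converges in law to an independent pair
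  $(R_\infty,Z')$, where $Z'$ has density $g_{v_2}$.  In particular
  $m/L\to\phi^2/d$ in probability.  By \eqref{deviation} and the local
  limit theorem, $e^{-\lambda R}\sqrt L\,f$ converges in law to
  $e^{-\lambda R_\infty}g_{v_1}(dz/\phi^2-Z')$.  By boundedness the
  expectations converge too, and their limit is
  $Kg_{v_1+v_2}(dz/\phi^2)$.
\end{proof}

The second estimate concerns bounded deficits, which account for most of
Alice's failures when $r>\phi$.  Its proof is a standard ``one large
summand'' argument, in the spirit of~\cite{CNW}.

\begin{definition*}
  Under $\PP_0$, each card goes to Alice independently with probability
  $1/\phi$, so that the walk has mean zero.  Given positive integers
  $k_1,\dots,k_m$, let $Y_1,\dots,Y_m$ be independent, with $Y_i$
  distributed as $S_{k_i}$ under $\PP_0$.  For $L\ge0$, put
  \[
    F(L)=1+\sum_{m\ge1}\frac1{m!}\sum_{k_1,\dots,k_m\ge1}
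    \frac{\PP\bigl(\sum_iY_i^+\le L,\ \sum_iY_i^-\le\phi^2L\bigr)}
         {k_1\cdots k_m}.
  \]
\end{definition*}

\begin{barrierlemma}
  For hand sizes $a,b$ with $L\ge0$, put
  $H(a,b)=n^{3/2}\,\PP_0(M\le L,\ S_n=-\phi L)$.  For each fixed
  $\varepsilon>0$, we have $H(a,b)\le Ce^{\varepsilon L}$, and
  $F(L)\le Ce^{\varepsilon L}$ for all $L\ge0$.  As $n\to\infty$,
  \[
    H(a,b)-\sqrt{\phi^3/(2\pi)}\,F(L)\to0
  \]
  uniformly over hand sizes with $L$ in a bounded subset of
  $[0,\infty)$.
\end{barrierlemma}
\begin{proof}
  \strong{Isolating the longest piece.}  Expand the exponential in
  Spitzer's identity and compare coefficients of $z^n$.  Since a finite
  measure is determined by its Fourier transform,
  \begin{equation}\label{spitzer}
    H(a,b)=n^{3/2}\sum_{m\ge1}\frac1{m!}\sum_{k_1+\dots+k_m=n}
    \frac{\PP\bigl(\sum_iY_i^+\le L,\ \sum_iY_i=-\phi L\bigr)}
         {k_1\cdots k_m}.
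  \end{equation}
  In each term let $j$ be the first index at which $k_j$ is largest, so
  $k_j\ge n/m$.  When $\sum_iY_i=-\phi L$, the conditions
  $\sum_iY_i^+\le L$ and $\sum_iY_i^-\le\phi^2L$ are equivalent, and
  $Y_j$ contributes to at most one of these two sums.  The event in
  \eqref{spitzer} is therefore the intersection of
  \[
    E=\Bigl\{\sum_{i\ne j}Y_i^+\le L,\ \sum_{i\ne j}Y_i^-\le\phi^2L\Bigr\}
    \qquad\text{and}\qquad
    \Bigl\{Y_j=-\phi L-\sum_{i\ne j}Y_i\Bigr\}.
  \]
  Label the terms by $m$, $j$ and $(k_i)_{i\ne j}$.  Each label occurs
  at most once, and does occur for all large $n$.

  \strong{A summable bound.}  By \eqref{binomial}, each value of $Y_j$
  has probability at most $Ck_j^{-1/2}$.  On $E$ we have
  $\sum_{i\ne j}|Y_i|\le4L$.  So a term of \eqref{spitzer}, including
  the factor $n^{3/2}$, is at most
  \[
    \frac{Cm^{3/2}}{m!}\,\frac{\PP(E)}{\prod_{i\ne j}k_i}
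    \le\frac{Cm^{3/2}}{m!}\,e^{\varepsilon L}
    \prod_{i\ne j}\frac{\EE_0e^{-\varepsilon|S_{k_i}|/4}}{k_i}.
  \]
  The values of $S_k$ are spaced $\phi^2$ apart, so \eqref{binomial}
  also gives $\EE_0e^{-\varepsilon|S_k|/4}\le Ck^{-1/2}$.  Hence
  $\Gamma=\sum_kk^{-1}\EE_0e^{-\varepsilon|S_k|/4}$ is finite.  Summed
  over all labels, our bound is
  $Ce^{\varepsilon L}\sum_mm^{5/2}\Gamma^{m-1}/m!$, and this series
  converges.  The same estimate gives $F(L)\le e^{\varepsilon L+\Gamma}$.

  \strong{The limit.}  Fix a label and keep $L$ bounded.  On $E$, the
  value required of $Y_j$ is bounded.  It lies in $k_j+\phi^2\mathbb Z$,
  because $-\phi L=n-\phi^2b$.  As $k_j\sim n$, the local limit theorem
  with $pq=\phi^{-3}$ shows that this value has probability
  $(1+o(1))\sqrt{\phi^3/(2\pi n)}$, uniformly.  So the term equals
  \[
    \sqrt{\frac{\phi^3}{2\pi}}\;\frac{\PP(E)}{m!\prod_{i\ne j}k_i}+o(1).
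  \]
  There are $m$ choices of $j$, so the main terms sum over all labels to
  $\sqrt{\phi^3/(2\pi)}\,F(L)$.  The errors sum to $o(1)$ by dominated
  convergence.
\end{proof}

We can now state the Main Theorem with its constants filled in.

\begin{maintheorem}[redux]
  Write $p=r/(1+r)$ and $q=1/(1+r)$, and for $\lambda>0$ put
  $\alpha=pe^{\lambda/\phi}/p_-$ and $\beta=qe^{-\lambda}/q_-$.  Let
  $n\to\infty$.
  \begin{enumerate}
  \item[(i)]
    Fix $0<r<\phi$, and let $\lambda$ be the positive solution of
    $r(e^\lambda-1)=e^{-\phi\lambda}-e^{-2\phi\lambda}$.  Then
    \[
      w_n(r)\sim\frac{\phi K}{dT}\,\rho^n,\qquad
      \rho=pe^{\lambda/\phi}+qe^{-\lambda}<1.
    \]
  \item[(ii)]
    If $\sqrt n\,(r_n-\phi)\to\phi^{5/2}\gamma$ with
    $\gamma\in\mathbb R$, then
    $w_n(r_n)\to\Phi(\gamma)+5^{-1/2}e^{-2\gamma^2/5}\Phi(-\gamma/\sqrt5)$.
  \item[(iii)]
    Fix $r>\phi$.  Then $1-w_n(r)\sim G(\{n/\phi\})\,n^{-3/2}\sigma^n$,
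    where
    \[
      \sigma=(\phi p)^{1/\phi}(\phi^2q)^{1/\phi^2}<1,\qquad
      G(y)=\sqrt{\frac{\phi^3}{2\pi}}\,
      \sum_{j\ge0}\Bigl(\frac\phi r\Bigr)^{j+y}F\bigl(\phi(j+y)\bigr),
    \]
    and $G$ lies between two positive constants on $[0,1)$.
  \item[(iv)]
    Fix $1/\phi<r<\phi$, and let $\lambda$ be the positive solution of
    $1/T=q-p/\phi$.  If $a=rb+o(\sqrt n)$, then $w(a,b)$ is
    exponentially small and $w(a,b)\sim K\sqrt{Tpq/v}\;\alpha^a\beta^b$.
  \item[(v)]
    If $(a-\phi b)/\sqrt{\phi n}\to x\in\mathbb R$, then
    $w(a,b)\to\exp(-2\min(x,0)^2)$.
  \end{enumerate}
\end{maintheorem}
\begin{proof}
  \strong{Below the threshold.}  For any $\lambda>0$ and any hand sizes
  with $L>0$, the definitions give
  \begin{equation}\label{factor}
    \binom nap^aq^b\,w(a,b)=\alpha^a\beta^b\,Q(a,b).
  \end{equation}

  The equation in (i) reads $r=e^{-\phi\lambda}p_-/q_-$.  Its right side
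  decreases from $\phi$ to $0$, so there is exactly one positive
  solution.  The equation says that $\alpha=\beta$.  Consider the moment
  generating function $\mu(\theta)=pe^\theta+qe^{-\phi\theta}$ of a
  step.  We have
  \[
    \rho=\mu(\lambda/\phi)=p_-\alpha+q_-\beta,\qquad
    \mu(\phi\lambda)=p_+\alpha+q_+\beta,
  \]
  so $\alpha=\beta=\rho=\mu(\lambda/\phi)=\mu(\phi\lambda)$.  Strict
  convexity of $\mu$ now gives $\mu(\lambda)<\rho<\mu(0)=1$.

  The deals with $L\le0$ have total probability
  $\PP(S_n\ge0)\le\mu(\lambda)^n=o(\rho^n)$.  By \eqref{factor},
  \[
    \rho^{-n}w_n(r)=\sum_{a+b=n,\ L>0}Q(a,b)+o(1).
  \]
  In consecutive terms $L$ differs by $\phi$, so $\Delta$ differs by
  $\phi T$.  By the upper bound in the Crossing Lemma, the terms with
  $|\Delta|>h\sqrt n$ contribute an amount whose upper limit in $n$
  tends to $0$ as $h\to\infty$.  For $|\Delta|\le h\sqrt n$ we have
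  $L\sim n/T$, and the approximation in that lemma is uniform, since it
  holds along every sequence for which $\Delta/\sqrt L$ converges.
  These terms thus form a Riemann sum in $z=\Delta/\sqrt{n/T}$ with mesh
  $\phi T/\sqrt{n/T}$.  Letting $n\to\infty$ and then $h\to\infty$, we
  obtain
  \[
    \rho^{-n}w_n(r)\to\frac K{\phi T}\int_{-\infty}^\infty
    g_v\Bigl(\frac d{\phi^2}\,z\Bigr)\,\mathrm dz=\frac{\phi K}{dT},
  \]
  which is (i).

  In (iv), the assumption on $r$ means that $0<q-p/\phi<1/\phi^2$, so
  $\lambda$ exists and is unique.  We have $a=pn+o(\sqrt n)$ and
  $L=n/T+o(\sqrt n)$.  The Crossing Lemma with $z=0$ and the local limit
  theorem give
  \[
    Q(a,b)\sim K(2\pi vn/T)^{-1/2},\qquad
    \binom nap^aq^b\sim(2\pi npq)^{-1/2}.
  \]
  Substituting in \eqref{factor} proves the formula.  The left side of
  \eqref{factor} is at most $w_n(r)$, so $w(a,b)\le C\sqrt n\,w_n(r)$,
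  which is exponentially small by (i).

  \strong{At the threshold.}  In (v) we have $a/n\to1/\phi$, so the
  empirical variance $\phi^4ab/n^2$ of the $n$ steps tends to $\phi$.
  The steps are in uniformly random order.  Applying the bridge limit to
  the centered steps and adding back their mean, we find that
  $S_{\lfloor nt\rfloor}/\sqrt{\phi n}$ converges in law to a Brownian
  bridge from $0$ to $x$.  On the same scale $L$ tends to $-x/\phi$.  If
  $x>0$, then eventually $L<0$ and $w(a,b)=1$.  If $x\le0$, then by the
  Main Lemma, and because the maximum of the bridge has a continuous
  distribution,
  \[
    w(a,b)\to\exp\Bigl(-2\,\frac{|x|}\phi
    \Bigl(\frac{|x|}\phi+|x|\Bigr)\Bigr)=e^{-2x^2}.
  \]
  This proves (v).  As it holds along every sequence, the convergence is
  uniform for $x$ in bounded sets.

  In (ii), a step has mean
  $(r_n-\phi)/(1+r_n)=(\gamma+o(1))\sqrt{\phi/n}$ and variance tending
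  to $\phi$.  Hence $(a-\phi b)/\sqrt{\phi n}$ converges in law to a
  normal variable of mean $\gamma$ and variance $1$.  Given the hand
  sizes the deal is uniform, so (v) yields
  \[
    w_n(r_n)\to\Phi(\gamma)
    +\int_{-\infty}^0e^{-2x^2}g_1(x-\gamma)\,\mathrm dx.
  \]
  Since $2x^2+\frac12(x-\gamma)^2=\frac52(x-\gamma/5)^2+\frac25\gamma^2$,
  the integral is $5^{-1/2}e^{-2\gamma^2/5}\Phi(-\gamma/\sqrt5)$.  For
  $\gamma=0$ the limit is $\frac12+\frac1{2\sqrt5}=\frac{5+\sqrt5}{10}$.

  \strong{Above the threshold.}  The weighted inequality of arithmetic
  and geometric means gives $\sigma<p+q=1$, since $\phi p\ne\phi^2q$.
  Observe that $a=n/\phi-L/\phi$ and $b=n/\phi^2+L/\phi$.  The
  probability of a given deal is therefore its $\PP_0$-probability
  multiplied by $(\phi p)^a(\phi^2q)^b=\sigma^n(\phi/r)^{L/\phi}$.  By
  the Main Lemma,
  \[
    n^{3/2}\sigma^{-n}\bigl(1-w_n(r)\bigr)
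    =\sum_{a+b=n,\ L\ge0}(\phi/r)^{L/\phi}H(a,b).
  \]
  Here $L/\phi=n/\phi-a$ takes the values $j+\{n/\phi\}$ for
  $0\le j\le\lfloor n/\phi\rfloor$.  Apply the Barrier Lemma with
  $\varepsilon<\phi^{-1}\log(r/\phi)$.  The terms of this sum and those
  of $G$ are then dominated by a single convergent geometric series, and
  for each fixed $j$ the corresponding terms differ by $o(1)$.  So the
  sum is $G(\{n/\phi\})+o(1)$, and $G$ is bounded above.  Finally,
  $F\ge1$ gives $G\ge(\phi/r)\sqrt{\phi^3/(2\pi)}$ on $[0,1)$, and (iii)
  follows.
\end{proof}

\section*{Further directions}

Everything above concerns certain victory.  In a position where neither
lead exceeds the corresponding deficit, each player can secure a positive
chance of winning by playing at random.  The game then has a value
strictly between $0$ and $1$, namely Alice's probability of winning when
both sides randomize optimally.  For an unbiased deal, the Main Theorem
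says that this is the situation outside an event of exponentially small
probability.  Our weights do not determine that value, because Bob's
greedy reply depends on knowing Alice's card.

\begin{problem*}
  Fix $1<r<\phi$ and deal the cards independently in the ratio $r:1$.
  Does the value of the game tend to one in probability?
\end{problem*}

\end{document}
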